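\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hyphens]{url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the $4/3$ Bound for Aggregating\\ Symmetric Preference Tables with Disjoint Parent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the aggregation of the conditional preference tables of CP-nets, with disagreement counted over swaps. Ali, Yang, and Zilles showed that, given at least three symmetric tables with pairwise disjoint nonempty parent sets, every input table is a $4/3$-approximation of an optimal aggregate. We prove their theorem by one short induction, which replaces three votes by their majority. No binomial coefficients occur, and the optimum is never computed. The constant is the reciprocal of $3/4$, the probability that three independent fair votes are not unanimous. Disjointness of the parent sets is still required, but symmetry can be weakened: it suffices that all tables but one prefer each value in half of their rules. We also give a short proof of the same authors' results on a family of instances for which the best input table is far from optimal.
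\end{abstract}

\section{Introduction}

Preference aggregation asks for one preference model that stays close to the models of several individuals. When the alternatives are described by many attributes, such models can be written as Conditional Preference Networks, or CP-nets \citep{boutilier}. A CP-net has one Conditional Preference Table (CPT) per attribute. The table says which value of that attribute is preferred, depending on the values of some other attributes, called its parents.

We measure the distance between two CPTs by the number of \emph{swaps} that they order differently, a swap being a pair of alternatives that differ only in the attribute concerned. A CPT of minimum total distance to $t$ given CPTs may need exponentially many rules \citep{ali2021}. A cheap substitute is to return the best of the inputs. This loses at most a factor of $2$, and in general no smaller constant works \citep{endriss,ali2024}. The main approximation guarantee of \citet[Theorem~6]{ali2024} lowers the factor to $4/3$ when $t\ge3$ and the inputs are symmetric, with pairwise disjoint and (implicitly) nonempty parent sets.

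Their proof consists of six lemmas. It writes the optimal objective value as a binomial sum and brings the sum into closed form, separately for odd and even $t$. The two closed forms are then compared with the objective value of an input, by means of an induction on binomial coefficients that relies on a second induction.

We avoid these calculations. If three votes are not unanimous, they consist of their majority vote and a pair of opposite votes, and every aggregate disagrees with one member of that pair. For independent fair votes this happens with probability $3/4$. We can therefore reduce the number of votes by two while charging the aggregate $3/4$ per swap. An input CPT pays $1$ per swap for every two other inputs, and the ratio $4/3$ follows.

A second group of results in \citet{ali2024} concerns a family of instances on which an improved algorithm is optimal while the best input CPT is not. We derive these results from a single count.

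\section{Related Work}

The swap objective for CP-nets is due to \citet{ali2021}. Selecting a best input was studied for general binary ballots by \citet{endriss}. The closest work to ours is that of \citet{ali2024}, whose proof is the only earlier proof of the $4/3$ bound that we know of. We keep, and reprove, two of their observations: the votes on a random swap are independent and fair (their Lemma~8, stated there as a count), and all inputs have the same explicit objective value (their Lemma~10). Our Lemma~\ref{lem:votes} takes the place of their Lemmas~7, 9, 11, and~12.

The underlying quantity is classical. Among $t$ independent fair votes, the expected size of the minority is $(t-\mathbb{E}|S_t|)/2$, where $S_t$ is a simple random walk. The standard estimate $\mathbb{E}|S_t|\le\sqrt t$ gives the ratio $1+1/\sqrt t$, which suffices only for $t\ge9$. All $t$ can be covered by the well-known recurrence $\mathbb{E}|S_{j+1}|=\mathbb{E}|S_j|+\Pr[S_j=0]$ \citep[see, e.g.,][]{walk}. That route requires identifying the optimum, translating it into a walk, and summing bounds on tie probabilities that depend on the parity of $j$. Our argument needs none of these steps. What we offer is the argument, not a new estimate for fair coins.

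Cancelling a pair of opposite votes is an old device, familiar from the majority algorithm of \citet{boyer}. Here each cancelled pair serves as a certificate for one unit of disagreement. The count used for the second group of results is essentially the standard calculation for a random dictator on one binary issue; see \citet[Example~3]{meir}.

\section{Preliminaries}

Let $V_1,\ldots,V_n$ be attributes with values in $\{0,1\}$. A \emph{context} over a set of attributes assigns a value to each of its members. A CPT $N$ for $V_n$ has a \emph{parent set} $Pa(N)\subseteq\{V_1,\ldots,V_{n-1}\}$ and contains, for each context $\gamma$ over $Pa(N)$, exactly one of the rules $\gamma:0\succ1$ and $\gamma:1\succ0$. As in \citet{ali2024}, all CPTs are complete in this sense and refer to the fixed attribute $V_n$.

A \emph{swap} is a pair of value assignments to $V_1,\ldots,V_n$ that differ only in $V_n$. We identify it with the common values $x\in\{0,1\}^{n-1}$ of the other attributes. The \emph{vote} $N(x)\in\{0,1\}$ is the value preferred by the rule of $N$ whose context agrees with $x$. It depends only on the coordinates of $x$ in $Pa(N)$.

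\paragraph{Problem Formulation}
A \emph{problem instance} is a tuple $T=(N_1,\ldots,N_t)$ of CPTs. The objective value of a CPT $N$ is
\[
f_T(N)=\sum_{s=1}^t\bigl|\{x\in\{0,1\}^{n-1}\mid N(x)\ne N_s(x)\}\bigr|,
\]
and $N$ is an \emph{optimal solution} if it minimizes $f_T$ among all CPTs.

\paragraph{Votes on a Random Swap}
If $x$ is drawn uniformly from $\{0,1\}^{n-1}$, then each vote is a random bit, and
\begin{equation}\label{eq:objective}
f_T(N)=2^{n-1}\sum_{s=1}^t\Pr[N(x)\ne N_s(x)].
\end{equation}
A random bit is \emph{fair} if it equals $1$ with probability $1/2$. A fair bit differs from any bit independent of it with probability $1/2$. We write $\mathbf 1[E]$ for the indicator of an event $E$.

\section{Input CPTs as $4/3$-Approximate Solutions}

We begin with the symmetry condition of \citet{ali2024} and the part of it that we need.

\begin{definition}
A CPT $N$ is \emph{balanced} if it votes $1$ on exactly half of all swaps. A CPT $N$ with nonempty parent set is \emph{symmetric} if, for every context $\gamma$ over a proper subset of $Pa(N)$, it votes $1$ on exactly half of the swaps that agree with $\gamma$.
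\end{definition}

Taking the empty context shows that symmetric CPTs are balanced.\footnote{Nonemptiness is implicit in \citet{ali2024}, whose proof of Lemma~8 uses that exactly half of the rules of a symmetric CPT prefer $0$. Their theorem needs this reading. If parentless CPTs were admitted as vacuously symmetric, then $N_1(x)=N_2(x)=0$ and $N_3(x)=x_1$ would give $f_T(N_3)=2f_T(N_1)>0$. Theorem~\ref{thm:main} does allow one parentless input.} The following statement, applied to an optimal $N$, therefore contains Theorem~6 of \citet{ali2024}, including its assertion that all inputs are equally good.

\begin{theorem}\label{thm:main}
Let $t\ge1$, and let $T=(N_1,\ldots,N_t)$ be a problem instance with pairwise disjoint parent sets, in which at most one CPT is not balanced. Then, for every CPT $N$ and every $s\in\{1,\ldots,t\}$,
\[
f_T(N_s)=(t-1)\,2^{n-2}\le\tfrac43\,f_T(N).
\]
\end{theorem}

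The proof uses one lemma. The bit $Z$ in it stands for the vote of the aggregate, and may depend on the other bits in any way.

\begin{lemma}\label{lem:votes}
Let $t\ge1$, and let $X_1,\ldots,X_t$ be mutually independent random bits, of which $X_2,\ldots,X_t$ are fair. Then every random bit $Z$ on the same probability space satisfies
\[
\sum_{s=1}^t\Pr[Z\ne X_s]\ge\tfrac38\,(t-1).
\]
\end{lemma}

\begin{proof}
We use induction on $t$. The case $t=1$ is trivial, and for $t=2$ the sum is at least $\Pr[X_1\ne X_2]=1/2$.

For $t\ge3$, let $Y$ be the majority value of $X_1,X_2,X_3$. Set aside one of these three bits that equals $Y$. Unless all three are equal, the remaining two are a $0$ and a $1$, and $Z$ differs from one of them. Hence
\[
\sum_{s=1}^3\mathbf 1[Z\ne X_s]\ \ge\ \mathbf 1[X_1,X_2,X_3\text{ are not all equal}]+\mathbf 1[Z\ne Y].
\]
Whatever the value of $X_1$, both $X_2$ and $X_3$ equal it with probability $1/4$. So the first indicator on the right has expectation $3/4$. The $t-2$ bits $Y,X_4,\ldots,X_t$ are mutually independent, and $X_4,\ldots,X_t$ are fair. Taking expectations and applying the induction hypothesis to these $t-2$ bits, we obtain
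\[
\sum_{s=1}^t\Pr[Z\ne X_s]
\ \ge\ \tfrac34+\Pr[Z\ne Y]+\sum_{s=4}^t\Pr[Z\ne X_s]
\ \ge\ \tfrac34+\tfrac38\,(t-3)=\tfrac38\,(t-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Number the inputs so that $N_2,\ldots,N_t$ are balanced. For a uniformly random swap $x$, put $X_s=N_s(x)$ and $Z=N(x)$. The bits $X_1,\ldots,X_t$ depend on disjoint sets of coordinates of $x$, so they are mutually independent, and $X_2,\ldots,X_t$ are fair. In particular, any two of $X_1,\ldots,X_t$ differ with probability $1/2$. By \eqref{eq:objective} and Lemma~\ref{lem:votes},
\[
f_T(N_s)=2^{n-1}\cdot\tfrac12\,(t-1)
\qquad\text{and}\qquad
f_T(N)\ge2^{n-1}\cdot\tfrac38\,(t-1)=\tfrac34\,f_T(N_s).\qedhere
\]
\end{proof}

The constant is attained by every instance in Theorem~\ref{thm:main} with $t=3$. Indeed, the CPT that follows the majority disagrees with exactly one input on three quarters of the swaps, and with no input on the rest.

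\section{Best Input CPTs Versus Best Input Parent Sets}

Algorithm~1 of \citet{ali2024} returns a CPT that minimizes $f_T$ among those whose parent set is contained in the parent set of some input. We use only this specification. They compare the algorithm with the best input CPT on the following family, whose case $k=n-1$ they trace to \citet{endriss}.

\begin{definition}
Let $2\le k\le n-1$. The instance $T^{k,n}$ has one CPT for each pair of a $k$-element set $P\subseteq\{V_1,\ldots,V_{n-1}\}$ and a context $\gamma$ over $P$. This CPT has parent set $P$ and votes $1$ precisely on the swaps that agree with $\gamma$.
\end{definition}

Their analysis adds up the distances between inputs according to how the parent sets overlap, and finishes with Vandermonde's identity. Counting one swap at a time makes the overlaps irrelevant.

\begin{theorem}[cf.\ \citealp{ali2024}, Theorems~16--18]\label{thm:family}
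Let $2\le k\le n-1$. On $T^{k,n}$, Algorithm~1 of \citet{ali2024} returns an optimal solution, whereas the objective value of every input CPT is exactly $2-2^{1-k}$ times the optimum. This ratio is at least $3/2$, and for $k=n-1$ it tends to $2$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Write $T=T^{k,n}$ and $p=2^{-k}$, and let $t$ be the number of inputs. Each swap agrees with exactly one of the $2^k$ contexts over each $P$, so exactly $pt$ inputs vote $1$ on it. A CPT $N$ that votes $1$ on a fraction $q$ of the swaps thus has
\[
f_T(N)=2^{n-1}t\,\bigl((1-q)p+q(1-p)\bigr)=2^{n-1}t\,\bigl(p+q(1-2p)\bigr).
\]
Since $p<1/2$, the minimum is $2^{n-1}tp$, attained by the parentless CPT that always votes $0$. This CPT is among those over which the algorithm minimizes, so the output is optimal. Every input has $q=p$, which gives the ratio $2-2p$.
\end{proof}

\section{Conclusions}

For symmetric CPTs with pairwise disjoint nonempty parent sets, the $4/3$ bound reduces to an observation about three votes. Replacing these votes by their majority preserves independence, so the observation can be applied repeatedly. Unlike the proof of \citet{ali2024}, the argument yields no formula for the optimum for general $t$, and the approximation guarantee does not need one.

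The structure of CPTs enters only in showing that the votes on a random swap are independent and fair. Hence the same bound holds in binary aggregation whenever the votes on a uniformly random issue are mutually independent and at most one of them is not fair.

\end{document}
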